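# Least Transfer Error of Bias-Free Spin Chains under Weak Coupling Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best achievable robustness of end-to-end state transfer is determined for nearest-neighbor spin chains without on-site biases, read out at a time fixed in advance. If a chain transfers perfectly, a small relative error $x$ in any one coupling causes a fidelity error $\kappa x^2+O(x^3)$ with $\kappa>1/3$, and no larger constant holds for all chains. If all couplings carry independent, continuously distributed relative errors of variance $\sigma^2$ (Gaussian or uniform, for example), the least mean error over all such $N$-spin chains, perfect or not, is $(K_N+o(1))\sigma^2$ as $\sigma\to0$ at fixed $N$. Here $K_N/(N-1)=1/3+\Theta(1/\ln^2N)$. The upper bound comes from explicit chains whose coupling ratios are unrestricted.

## I. Introduction

The identity $S+T=I$ of classical control constrains every design. Seeking a time-domain counterpart, O'Neil et al. [1] studied the log-sensitivity $s=(\xi/\mathsf e)\,\partial\mathsf e/\partial\xi$ of an error $\mathsf e$ to a parameter $\xi$. They exhibited its divergence as the error vanishes, in particular in the perfect-transfer chains of [2], and left a guaranteed robustness bound open. Divergence alone does not rank designs. If a relative parameter error $x$ gives $\mathsf e\approx\kappa x^2$, then $s\approx2/x$ whatever $\kappa$ is. The product $s^2\mathsf e\to4\kappa$ does rank them, so the question is how small a designer can make $\kappa$.

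Existing analyses mostly treat a given network. Kirkland [3] computed derivatives of the fidelity with respect to an edge weight, and Gordon et al. [4] bounded the resulting error from above. In [5], sensitivity and fidelity are related through design-dependent geometric factors. For random couplings, De Chiara et al. [6] found numerically that the error of the chain of [2] scales with $N\sigma^2$; their fit corresponds to about $0.9N\sigma^2$ in our units. Zwick et al. [7] observed similar scaling in several other families. Kay, Kim and Tamon [8] optimized perfect-transfer chains against timing errors. Keele and Kay [9] raised the problem of the optimal chain under disorder and argued that perfect-transfer chains are local optima. We know of no earlier proof that growth linear in $N$ is unavoidable, and of no determination of the best constant.

In this paper we settle both points for bias-free chains with weak relative coupling errors and a read-out time fixed in advance. Every coupling of every perfect-transfer chain has $\kappa>1/3$, wherever it lies in the chain. For the disorder model of Section II, the least mean error $\mathcal E_N(\sigma)$ over all $N$-spin chains, perfect or not, satisfies

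$$
\frac13+\frac{C_1}{\ln^2N}\;\le\;\lim_{\sigma\to0}\frac{\mathcal E_N(\sigma)}{(N-1)\sigma^2}\;\le\;\frac13+\frac{C_2}{\ln^2N}\qquad(N\ge2), \tag{1}
$$

with absolute constants $C_1,C_2>0$.

Section II sets up the model. Section III derives an exact formula for $\kappa$ and proves the lower bounds. Section IV checks the formula on the chains treated in [1], and Section V constructs the chains that give the upper bound. An inequality for polynomials is proved in the Appendix.

## II. Preliminaries

Throughout, $j$ is the imaginary unit and $C$ is an absolute constant that may change from line to line. In the single-excitation subspace, a *chain* of $N\ge2$ spins is a Hamiltonian

$$
H=\sum_{k=1}^{N-1}J_k\big(|k\rangle\langle k+1|+|k+1\rangle\langle k|\big),\qquad J_k>0 .
$$

Rescaling $H$ fixes the read-out time at $\pi$. The transfer amplitude is $f=\langle N|e^{-j\pi H}|1\rangle$, and the error is $\mathsf e=1-|f|^2$. Since a path is bipartite, $j^{N-1}f$ is real.

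Let $H(x)$ have couplings $J_ke^{x_k}$, and write $\partial_k=\partial/\partial x_k$. The log-sensitivity to coupling $k$ is $s_k=\partial_k\ln\mathsf e$. For random errors we take $x=\sigma g$. The $g_k$ are independent and identically distributed, with mean $0$, variance $1$, and a density bounded below by a positive constant on some interval. Define

$$
\mathcal E_N(\sigma)=\inf_H\ \mathbb E\,\mathsf e\big(H(\sigma g)\big).
$$

Near-optimal chains may have diverging couplings, so we use the masses of the associated Stieltjes string [10]. Set $m_1=1$ and $J_k=(m_km_{k+1})^{-1/2}$. The masses of $H(x)$ are

$$
m(x)_l=m_l\exp\Big(2\sum_{k<l}(-1)^{l-k}x_k\Big). \tag{2}
$$

Let $\mathcal M$ be the set of nonnegative vectors $m$ with $m_1=1$ and $m_N>0$. Chains correspond to the dense subset of *regular* vectors, those with all entries positive.

For $m\in\mathcal M$, let the polynomials $u_l(z)$ and $v_l(z)$ solve

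$$
y_{l+1}+y_{l-1}=zm_ly_l\qquad(1\le l\le N) \tag{3}
$$

with $u_0=v_{N+1}=0$, $u_1=1$ and $v_N=m_N^{-1/2}$. Their Wronskian is independent of $l$:

$$
P=u_{l+1}v_l-u_lv_{l+1}=v_0=u_{N+1}/\sqrt{m_N}.
$$

Euler's rule for continuants expresses $u_{l+1}$ as a sum over matchings of the path $1,\dots,l$. Each matched edge contributes a factor $-1$, and each unmatched site $r$ a factor $zm_r$. The same rule on $l,\dots,N$ gives $\sqrt{m_N}\,v_{l-1}$. Terms of equal degree have equal sign, so they never cancel.

For regular $m$ and $l\le r$, we have $\langle l|(z-H)^{-1}|r\rangle=\sqrt{m_lm_r}\,u_lv_r/P$. The $(1,1)$, $(N,N)$ and $(1,N)$ entries are therefore

$$
G_1=v_1/P,\qquad G_N=\sqrt{m_N}\,u_N/P,\qquad G=1/P,
$$

and these formulas define $G_1,G_N,G$ on all of $\mathcal M$. Denote their residues at a simple zero $\lambda_i$ of $P$ by $a_i,b_i,c_i$. For regular $m$, the spectral theorem gives $f=\sum c_ie^{-j\pi\lambda_i}$ and $\sum a_i=\sum b_i=1$. By continuity, for any $m\in\mathcal M$ and any set of simple zeros,

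$$
a_i,b_i>0,\qquad c_i^2=a_ib_i,\qquad \sum a_i\le1,\qquad\sum b_i\le1. \tag{4}
$$

We call $m\in\mathcal M$ *perfect* if:

- $P$ has degree $n\ge2$ and simple real zeros $\lambda_1<\dots<\lambda_n$, whose consecutive differences are odd integers;
- $a_i=b_i=|c_i|=:w_i$ for all $i$, and $\sum w_i=1$.

The signs $\tau_i=\operatorname{sgn}P'(\lambda_i)$ alternate, and $c_i=\tau_iw_i$. A regular vector is perfect exactly when $\mathsf e=0$. Moreover, every finite set of at least two points that is symmetric about $0$ and has odd integer gaps is the spectrum of a chain with $\mathsf e=0$ [11].

Fix a perfect $m^*$ with zeros $\lambda_1^*,\dots,\lambda_n^*$. Near $m^*$, these $n$ zeros and their residues are analytic in $m$. So are

$$
\rho_i(m)=\sqrt{a_i}\,e^{-j\pi(\lambda_i-\lambda_i^*)}-\sqrt{b_i},\qquad \Lambda(m)=2-\sum_{i=1}^n(a_i+b_i),
$$

which vanish at $m^*$. The phase $\omega=\tau_ie^{-j\pi\lambda_i^*}$ is independent of $i$. For regular $m$ near $m^*$, the other $N-n$ eigenvalues contribute at most $\Lambda/2$ to $|f|$, so

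$$
\|\rho\|^2\le2-2\operatorname{Re}(\bar\omega f)\le\|\rho\|^2+2\Lambda .
$$

Thus $f\to\omega$ as $m\to m^*$, which shows that $j^{N-1}\omega$, and hence $\bar\omega f$, is real. From $\mathsf e=(1+\bar\omega f)(1-\bar\omega f)$ we obtain

$$
(1-o(1))\|\rho\|^2\le\mathsf e\le\|\rho\|^2+2\Lambda\qquad(m\to m^*). \tag{5}
$$

Define $\kappa_k(m^*)=\|\partial_k\rho(m^*(x))\|^2$ at $x=0$. If $m^*$ is regular, then $\Lambda\equiv0$, and perturbing coupling $k$ alone gives $\mathsf e=\kappa_kx_k^2+O(x_k^3)$.

## III. Lower Bounds on the Sensitivity of the Error

Let $P$ be a real polynomial with simple real zeros $\lambda_i$, and put $w_i=1/|P'(\lambda_i)|$ and $\tau_i=\operatorname{sgn}P'(\lambda_i)$. Write $\operatorname{Res}_i$ for the residue at $\lambda_i$. For a real polynomial $q$, define

$$
D(q)=\sum_iw_i^3q(\lambda_i)^2,\qquad Q(q)=\sum_i\tau_i\operatorname{Res}_i\frac{q^2}{P^3}.
$$

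The constant $1/3$ comes from the following identity.

**Lemma 1.** *Let $m$ be perfect and $1\le k<N$. Put $q=2u_ku_{k+1}$ and $\tilde q=2v_kv_{k+1}$. Then $\deg q+\deg\tilde q\le2n$ and*

$$
\kappa_k=\tfrac13+\pi^2D(q)+\tfrac23Q(q). \tag{6}
$$

*The same formula holds with $\tilde q$ in place of $q$.*

*Proof.* Let a dot denote $\partial_k$, and set $\theta=(u_{k+1}v_k+u_kv_{k+1})/P$, so that $\theta^2-1=q\tilde qG^2$. For regular masses, differentiating the resolvent gives

$$
\dot G=\theta G,\qquad\dot G_1=\tilde qG^2,\qquad\dot G_N=qG^2 .
$$

Expressed in the couplings, $q$ involves only $J_1,\dots,J_{k-1}$, and by reflection $\tilde q$ involves only $J_{k+1},\dots,J_{N-1}$. Hence $\dot\theta=\theta^2-1$ and

$$
\ddot G=(2\theta^2-1)G,\qquad\ddot G_1=2\theta\tilde qG^2,\qquad\ddot G_N=2\theta qG^2. \tag{7}
$$

These identities extend to $\mathcal M$ by continuity. Their residues give the derivatives of $c_i,a_i,b_i$. At the perfect vector, comparing double poles in $\dot G_N=qG^2$ gives $\dot\lambda_i=w_iq(\lambda_i)$.

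Next we count degrees. In Euler's rule for $P$, the terms $u_{k+1}v_k$ and $-u_kv_{k+1}$ collect the matchings that omit and contain edge $k$, respectively. Both therefore have degree at most $n$. So $\theta$ is bounded at infinity and $\deg q+\deg\tilde q\le2n$. The polynomials $q,\tilde q$ are odd, and they are nonzero because $m_1,m_N>0$. Each thus has degree at most $2n-1$.

By (4), $\sum a_i$ is maximal at $x_k=0$. Hence $\sum_i\operatorname{Res}_i\tilde qG^2=0$, which excludes $\deg\tilde q=2n-1$. The same argument applies to $q$. Consequently $\theta qG^2$ and $\theta\tilde qG^2$ are $O(z^{-2})$, and

$$
\sum\ddot a_i=2\sum\operatorname{Res}_i\theta\tilde qG^2=0,\qquad\sum\ddot b_i=2\sum\operatorname{Res}_i\theta qG^2=0. \tag{8}
$$

Now $\kappa_k$ is half the second derivative of

$$
\|\rho\|^2=\sum_i\big(a_i+b_i-2\tau_ic_i\cos\pi(\lambda_i-\lambda_i^*)\big).
$$

By (7) and (8),

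$$
\kappa_k=1-2W+\pi^2D(q),\qquad W=\sum_i\tau_i\operatorname{Res}_i\theta^2G. \tag{9}
$$

To evaluate $W$, fix $i$. At $z=\lambda_i$ we have $v_0=0$ and $v_1=a_i/c_i=\tau_i$, so $v_l=\tau_iu_l$ there for every $l$. The function $\eta=\theta-\tau_iqG$ satisfies

$$
\eta+1=2u_{k+1}\frac{v_k-\tau_iu_k}{P},\qquad\eta-1=2u_k\frac{v_{k+1}-\tau_iu_{k+1}}{P}.
$$

Both fractions are analytic at $\lambda_i$. Hence so is

$$
\frac{\eta^3-\eta}{q}=\theta\tilde qG^2+3\theta qG^2-\tau_i\big[(3\theta^2-1)G+q^2G^3\big],
$$

even when $q(\lambda_i)=0$. Summing these vanishing residues over $i$ and using (8) gives $3W-1+Q(q)=0$. Substitution in (9) proves (6). Exchanging the roles of $u$ and $v$ gives the formula for $\tilde q$. ∎

The term $Q$ can be negative. It is controlled by an inequality that, like the Hilbert inequality of Montgomery and Vaughan [12], uses only the separation of the points. The proof is in the Appendix.

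**Lemma 2.** *Let $P$ be real of degree $n\ge2$, with simple real zeros at mutual distance at least $1$. Let $q$ be real with $\deg q\le n$. Then $Q(q)\ge-8D(q)$. Moreover, for one of the two classes $I=\{l:\tau_l=\pm1\}$,*

$$
\sum_{l\in I}\frac{|q(\lambda_l+j)|^2}{|P(\lambda_l+j)|^3}\le C\big(Q(q)+9D(q)\big). \tag{10}
$$

We can now prove the main lower bounds.

**Theorem 1.** *There is an absolute $C_1>0$ such that, for every $N\ge2$, every perfect $m\in\mathcal M$ and every $1\le k<N$,*

$$
\kappa_k(m)\ge\frac13+\frac{C_1}{\ln^2N}.
$$

*Proof.* One of $q,\tilde q$ has degree at most $n$. By reflection we may suppose it is $q$. Since $\pi^2>6$, Lemma 1 gives $\kappa_k-\frac13\ge\frac23(Q+9D)$. It remains to bound the left side of (10) from below. Put $z_l=\lambda_l+j$.

The residues of $1/P$ sum to zero, so $\sum_{l\in I}w_l=\frac12$. By separation,

$$
w_l|P(z_l)|=\prod_{i\ne l}\big(1+(\lambda_l-\lambda_i)^{-2}\big)^{1/2}\le C .
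$$

For regular masses, the formula for the difference of successive convergents of a continued fraction reads $2/q=F_k-F_{k-1}$. Here $F_k$ is the $(1,1)$ resolvent entry of the chain cut after site $k$, and $F_0=0$. Each $F_k$ with $k\ge1$ is an average of functions $1/(z-t)$ with real $t$. Therefore

$$
\sum_{l\in I}\frac1{|q(z_l)|}\le\sup_{t\in\mathbb R}\sum_{l\in I}\frac1{|z_l-t|}\le C\ln N .
$$

Holding the $z_l$ fixed, this bound extends to $m$ by continuity. Hölder's inequality now gives

$$
\frac12\le C\sum_{l\in I}\frac1{|P(z_l)|}\le C\Big(\sum_{l\in I}\frac{|q(z_l)|^2}{|P(z_l)|^3}\Big)^{1/3}(\ln N)^{2/3}.
$$

With (10), this yields $Q+9D\ge1/(C\ln^2N)$. ∎

**Corollary 1.** *In any chain with perfect transfer, perturb any one coupling and keep the read-out time fixed. Then*

$$
\lim_{x_k\to0}s_k^2\,\mathsf e=4\kappa_k>\tfrac43 .
$$

A designer might hope to evade Theorem 1 by giving up perfect transfer, or by letting the chain depend on $\sigma$. The next theorem covers both possibilities.

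**Theorem 2.** *For every $N\ge2$ and every disorder distribution allowed in Section II, the limit $K_N=\lim_{\sigma\to0}\sigma^{-2}\mathcal E_N(\sigma)$ exists, and*

$$
K_N=\min_{m\in\mathcal M\ \mathrm{perfect}}\ \sum_{k=1}^{N-1}\kappa_k(m).
$$

*In particular, the lower bound in (1) holds.*

*Proof.* Let $m^*$ be perfect; the chain of [2] shows that one exists. Put $U(x)=(\|\rho\|^2+2\Lambda)(m^*(x))$. This function is analytic near $0$, nonnegative, and zero at $0$. By (8), $\partial_k^2U(0)=2\kappa_k$. Fix a small $x_0>0$ and let regular vectors tend to $m^*$ at fixed $\sigma$. Then (5) gives

$$
\mathcal E_N(\sigma)\le\mathbb E\big[U(\sigma g);\,|\sigma g|\le x_0\big]+\Pr(|\sigma g|>x_0).
$$

Since $g$ has finite variance, dominated convergence yields

$$
\limsup_{\sigma\to0}\sigma^{-2}\mathcal E_N(\sigma)\le\sum_k\kappa_k(m^*). \tag{11}
$$

Conversely, take a sequence $\sigma\to0$ and chains $H$ along which $\sigma^{-2}\mathbb E\,\mathsf e$ tends to $\liminf\sigma^{-2}\mathcal E_N(\sigma)$, which is finite by (11). We pass to subsequences freely. Implied constants may depend on $N$ and on the distribution.

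*Step 1: large eigenvalues carry no amplitude.* Let the density be bounded below on $[t_0,t_0+2\ell]$, and let $\mathbf 1=(1,\dots,1)$. Averaging over the cube $[t_0,t_0+\ell]^{N-1}$ produces a point $\hat g$ in it such that $\hat H=H(\sigma\hat g)$ satisfies

$$
\mathsf e(\hat H)+\int_0^\ell\mathsf e\big(\hat H(\sigma t\mathbf 1)\big)\,dt=O(\sigma^2).
$$

In Steps 1–3, all spectral data and masses are those of $\hat H$. Scaling all couplings together amounts to changing the read-out time. Hence $|\sum c_ie^{-j\lambda_it}|^2$ has mean $1-O(\sigma^2)$ over a time interval of length $\Delta\asymp\sigma$. Since $\sum|c_i|\le1$,

$$
\sum_{i,l}|c_ic_l|\Big(1-\Big|\operatorname{sinc}\frac{(\lambda_i-\lambda_l)\Delta}2\Big|\Big)=O(\sigma^2),
$$

where $\operatorname{sinc}t=t^{-1}\sin t$. By bipartiteness, $-\lambda_i$ is an eigenvalue with the same $|c_i|$. Keeping only that term gives $c_i^2\min(\sigma^{-2},\lambda_i^2)=O(1)$. So $c_i\to0$ whenever $|\lambda_i|\to\infty$.

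*Step 2: the spectral data converge.* We may assume that all $a_i,b_i,c_i$ converge, and that each $\lambda_i$ converges or tends to $\pm\infty$. Let $\mathcal F$ index the finite limits, and mark limits by stars. By Step 1,

$$
1=\Big|\sum_{\mathcal F}c_i^*e^{-j\pi\lambda_i^*}\Big|\le\sum_{\mathcal F}|c_i^*|\le\frac12\sum_{\mathcal F}(a_i^*+b_i^*)\le1. \tag{12}
$$

Off the real axis, $1/P$ tends to $G^*=\sum_{\mathcal F}c_i^*/(z-\lambda_i^*)$, which is not identically zero by (12). Write

$$
P=Z\prod_{i\in\mathcal F}(z-\lambda_i)\prod_{i\notin\mathcal F}(1-z/\lambda_i).
$$

Evaluating at a nonreal point where $G^*\ne0$ shows that $Z$ has a finite nonzero limit. So $P\to P^*=1/G^*$ coefficientwise.

The poles of $G^*$ are simple, so the $\lambda_i^*$ are distinct and the $c_i^*$ alternate in sign. There are at least two of them because $\sum c_i=\langle1|N\rangle=0$. Equality in (12) then forces odd integer gaps, $a_i^*=b_i^*=|c_i^*|$, and $\sum|c_i^*|=1$.

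*Step 3: the masses converge.* If $N$ is even, $P^*$ is even with simple zeros, so $P^*(0)\neq0$. Then $m_N=P(0)^{-2}$ has a finite positive limit. If $N$ is odd, $0$ is an eigenvalue and $u_N(0)=\pm1$. At that eigenvalue, $m_N=b_i/a_i\to1$.

For $1<l<N$, some matching leaves unmatched only the site $l$ and possibly the sites $1$ and $N$. By Euler's rule, $m_l\min(1,m_N)$ is at most the modulus of a coefficient of $\sqrt{m_N}P$. So the masses are bounded and converge to some $m^*\in\mathcal M$, which is perfect by Step 2. By (2), the masses of the nominal chains $H$ have the same limit.

*Step 4: expansion.* Let $m$ now denote the nominal masses. For each fixed $g$,

$$
\rho(m(\sigma g))=\rho(m)+\sigma\sum_kg_k\,\partial_k\rho(m^*(x))\big|_{x=0}+o(\sigma).
$$

By (5) and Fatou's lemma, $\rho(m)/\sigma$ is bounded, so we may assume it tends to a vector $\rho_0$. A second use of Fatou's lemma gives

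$$
\liminf_{\sigma\to0}\sigma^{-2}\mathcal E_N(\sigma)\ge\mathbb E\Big\|\rho_0+\sum_kg_k\partial_k\rho\Big\|^2=\|\rho_0\|^2+\sum_k\kappa_k(m^*).
$$

Since (11) holds for every perfect vector, the limit exists and $m^*$ attains the minimum. ∎

## IV. Example – Two- and Three-Spin Chains

For $N=2$ and $J_1=\frac12$, we have $P=2z^2-\frac12$ and $q=2z$. Then $D=\frac14$ and $Q=-\frac12$, so (6) gives $\kappa_1=\pi^2/4$. This agrees with the exact error $\cos^2(\pi e^{x_1}/2)$.

For $N=3$ and $J_1=J_2=1/\sqrt2$, we have $P=2z(z^2-1)$ and, for $k=1$, $q=2z$. Then $D=\frac18$ and $Q=1$, so $\kappa_1=\kappa_2=1+\pi^2/8$. This agrees with the exact amplitude $|f|=2J_1J_2\Omega^{-2}\sin^2(\pi\Omega/2)$, where $\Omega^2=J_1^2+J_2^2$.

*Remark 1.* In [1], perfect transfer is approached by varying the time at nominal coupling, whereas Corollary 1 varies the coupling at nominal time. For $N=2$ the two limits coincide and give $|s|\sqrt{\mathsf e}\to\pi$. This matches the value $|s|=311.95$ at $\mathsf e=10^{-4}$ tabulated in [1].

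## V. Example – Asymptotically Optimal Chains

### A. System Description

For the first coupling, $q=2z$ and $D=4\sum\lambda_i^2w_i^3$. This is small when $w_i$ is roughly proportional to $1/|\lambda_i|$ over many scales. We obtain such weights by deleting pairs of points from a lattice.

Take the lattice $\mathbb Z+\frac12$ with $L=4$, or the lattice $\mathbb Z$ with $L=6$. Delete the points $L(r-\frac14)\pm\frac12$ for $r\ge1$, together with their negatives. The remaining set is, respectively,

$$
\mathcal S=\pm\{\tfrac12,\tfrac32,\tfrac92,\tfrac{11}2,\tfrac{17}2,\dots\}\qquad\text{or}\qquad\mathcal S=\pm\{0,1,2,3,6,7,8,9,12,\dots\}.
$$

All gaps equal $1$ or $3$. For an integer $M\ge2$, let $H_M$ be the perfect-transfer chain with spectrum $\mathcal S\cap[-LM,LM]$. It has $n=4M$ or $n=8M+1$ spins, with masses $(1,m_2,\dots,m_n)$.

When $N-n$ is even and positive, insert $N-n$ zeros to form

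$$
m^*=(1,0,\dots,0,m_2,\dots,m_n). \tag{13}
$$

This is the limit as $\varepsilon\to0$ of the $N$-spin chains with couplings

$$
\varepsilon^{-1/2},\ \varepsilon^{-1},\dots,\varepsilon^{-1},\ J_1\varepsilon^{-1/2},\ J_2,\dots,J_{n-1},
$$

where the $J_k$ are those of $H_M$. That a strongly coupled segment acts as one effective coupling is known from [13] and [8]. Here the segment replaces a coupling whose sensitivity is nearly minimal.

### B. Sensitivity of the Error

**Theorem 3.** *The chain $H_M$ has $\kappa_1\le\frac13+C/\ln^2M$, so the constant in Corollary 1 is sharp. Moreover, there is an absolute $C_2$ such that, for all $N\ge2$,*

$$
K_N\le(N-1)\Big(\frac13+\frac{C_2}{\ln^2N}\Big).
$$

*Proof.* Let $\Psi(z)$ be the product of $1-z^2/t^2$ over the positive deleted points $t$. Put $\delta_\pm=\frac34\pm\frac1{2L}$ and $\zeta=z/L$. The product and reflection formulas for the gamma function give

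$$
\Psi(z)=\prod_{\delta=\delta_\pm}\frac{\Gamma(\delta)^2}{\pi}\,\frac{\Gamma(1-\delta+\zeta)}{\Gamma(\delta+\zeta)}\,\sin\pi(\delta-\zeta).
$$

The two gamma ratios are asymptotic to $\zeta^{1-2\delta_\pm}$ in the right half-plane, and these exponents sum to $-1$. The sines are bounded away from zero at the nonnegative points of $\mathcal S$. Since $\Psi$ is even,

$$
|\Psi(z)|\le\frac C{1+|z|}\quad(|\operatorname{Im}z|\le1),\qquad|\Psi(\lambda)|\ge\frac1{C(1+|\lambda|)}\quad(\lambda\in\mathcal S).
$$

Let $\Theta(z)$ be the product of $1-z^2/t^2$ over $t\in\mathcal S$ with $t>LM$. Let $\chi(z)=\cos\pi z$ for $L=4$ and $\chi(z)=\sin\pi z$ for $L=6$. The product formula for $\chi$ shows that, for some constant $Z$,

$$
G=Z\,\Psi\Theta/\chi,\qquad w_i=|Z\,\Psi(\lambda_i)\Theta(\lambda_i)|/\pi .
$$

For real $|\lambda|\le\sqrt M$ we have $\Theta(\lambda)\ge1-\lambda^2/(LM)\ge\frac34$. So $\sum w_i=1$ implies $|Z|\le C/\ln M$.

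For $|z|\le t$ we have $|1-z^2/t^2|\le1+(\operatorname{Im}z)^2/t^2$. Hence $|\Theta|\le C$ on the discs $|z-\lambda_i|\le\frac14$, while $|\chi|\ge1/C$ on their boundaries. It follows that $w_i$, and $|G|$ on the $i$th boundary circle, are at most $C/((1+|\lambda_i|)\ln M)$. Estimating the residues on these circles, with $q=2z$, gives

$$
D(q)+|Q(q)|\le\frac C{\ln^3M}\sum_i\frac1{1+|\lambda_i|}\le\frac C{\ln^2M}.
$$

Lemma 1 now gives the first assertion.

Next consider (13). By (3), two consecutive zero masses only reverse the sign of a solution. So the insertion leaves $G_1$ and $G_N$ unchanged and multiplies $G$ by a sign, for all values of $m_2,\dots,m_n$. Thus $m^*$ is perfect, and $\rho$ is the same function of these masses as it is for $H_M$.

By (2), each $x_k$ with $k\le N-n+1$ acts on $m_2,\dots,m_n$ as $x_1=(-1)^{k-1}x_k$ does in $H_M$. All these couplings therefore have $\kappa_k(m^*)=\kappa_1(H_M)$. The remaining $n-2$ couplings keep their values of $\kappa$ from $H_M$. By Duhamel's formula, each of those is at most $\pi^2\|H_M\|^2\le CM^2$. Theorem 2 gives

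$$
K_N\le(N-1)\Big(\frac13+\frac C{\ln^2M}\Big)+CM^3 .
$$

For large $N$, take $M=\lfloor N^{1/4}\rfloor$ and choose $L$ so that $n$ has the parity of $N$. Enlarging $C_2$ covers the finitely many remaining $N$. ∎

## VI. Discussion and Conclusions

For bias-free chains, the trade-off between error and log-sensitivity observed in [1] has a sharp quantitative form. At perfect transfer, $s_k^2\mathsf e$ tends to a limit above $4/3$ for every coupling. Under weak independent errors these costs add, and accepting a nominal error does not remove them. The linear scaling seen numerically in [6], [7] is therefore unavoidable, and its best constant for long chains is $1/3$. For comparison, applying (13) to the two-spin chain gives the even-length weak-coupling scheme of [13], whose constant is $\pi^2/4$.

The results have definite limits. In (1), $\sigma\to0$ is taken at fixed $N$, so nothing is claimed when $N\sigma^2$ is of order one. The chains approximating (13) have very unequal couplings and need not transfer perfectly. Whether exactly perfect chains can approach $1/3$ per coupling on average remains open. We also do not treat on-site biases, encoded inputs, time-dependent controls, or read-out times retuned for each sample. Among these, static biases are the natural next case, since they are the controls used in energy landscape shaping [5].

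## References

[1] S. O'Neil, S. G. Schirmer, F. C. Langbein, C. A. Weidner, and E. Jonckheere, "Time-domain sensitivity of the tracking error," *IEEE Trans. Autom. Control*, vol. 69, pp. 2340–2351, 2024; arXiv:2210.15783.

[2] M. Christandl, N. Datta, A. Ekert, and A. J. Landahl, "Perfect state transfer in quantum spin networks," *Phys. Rev. Lett.*, vol. 92, 187902, 2004.

[3] S. Kirkland, "Sensitivity analysis of perfect state transfer in quantum spin networks," *Linear Algebra Appl.*, vol. 472, 2015.

[4] W. Gordon, S. Kirkland, C.-K. Li, S. Plosker, and X. Zhang, "Bounds on probability of state transfer with respect to readout time and edge weight," *Phys. Rev. A*, vol. 93, 022309, 2016.

[5] S. P. O'Neil, E. A. Jonckheere, and S. Schirmer, "Geometric interpretation of sensitivity to structured uncertainties in spintronic networks," arXiv:2501.13209.

[6] G. De Chiara, D. Rossini, S. Montangero, and R. Fazio, "From perfect to fractal transmission in spin chains," *Phys. Rev. A*, vol. 72, 012323, 2005.

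[7] A. Zwick, G. A. Álvarez, J. Stolze, and O. Osenda, "Spin chains for robust state transfer: Modified boundary couplings vs. completely engineered chains," arXiv:1111.2238.

[8] A. Kay, S. Kim, and C. Tamon, "Optimising perfect quantum state transfer for timing insensitivity," arXiv:2507.18872.

[9] C. Keele and A. Kay, "Combating the effects of disorder in quantum state transfer," *Phys. Rev. A*, vol. 105, 032612, 2022.

[10] I. S. Kac and M. G. Krein, "On the spectral functions of the string," *Amer. Math. Soc. Transl. (2)*, vol. 103, 1974.

[11] A. Kay, "Perfect, efficient, state transfer and its application as a constructive tool," *Int. J. Quantum Inf.*, vol. 8, 641, 2010.

[12] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, 1974.

[13] A. Wójcik, T. Łuczak, P. Kurzyński, A. Grudka, T. Gdala, and M. Bednarska, "Unmodulated spin chains as universal quantum wires," *Phys. Rev. A*, vol. 72, 034303, 2005.

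[14] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Anal. Math.*, vol. 25, 1972.

[15] Y. Belov, T. Y. Mengestie, and K. Seip, "Unitary discrete Hilbert transforms," *J. Anal. Math.*, vol. 112, 2010.

## Appendix

We prove Lemma 2. Let $I_\pm=\{r:\tau_r=\pm1\}$. Replacing $P$ by $-P$ changes neither $D$ nor $Q$, so assume $|I_+|\ge|I_-|$. Factor $P=P_+P_-$ into real polynomials whose zeros are indexed by $I_+$ and $I_-$. Below, $i\in I_+$ and $l,l'\in I_-$. Put

$$
\mu_i=\Big|\frac{P_+'(\lambda_i)}{P_-(\lambda_i)}\Big|,\qquad\nu_l=\Big|\frac{P_-'(\lambda_l)}{P_+(\lambda_l)}\Big|,\qquad p_l=\lambda_l+\tfrac14,\qquad z_l=\lambda_l+j .
$$

### A. Three Cauchy Matrices

We use a classical orthogonality property (see [14], [15]). Let $R$ be a real rational function whose zeros $\zeta$ and poles $p$ are real, simple and interlacing. Then

$$
\bigg\|\bigg(\frac{|\operatorname{Res}_pR|^{1/2}}{|R'(\zeta)|^{1/2}\,(p-\zeta)}\bigg)_{p,\zeta}\bigg\|\le1. \tag{14}
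$$

Indeed, up to sign, $R=b-az+\sum r_p/(z-p)$ with $a\ge0$ and $r_p>0$. Taking divided differences at the zeros shows that the vectors $\big(\sqrt a,(\sqrt{r_p}/(p-\zeta))_p\big)$ are orthogonal, with squared norms $|R'(\zeta)|$.

We claim that the matrices

$$
A_1=\Big(\frac{(\mu_i\nu_l)^{-1/2}}{\lambda_l-\lambda_i}\Big)_{l,i},\qquad A_2=\Big(\frac{(\mu_i\nu_l)^{1/2}}{\lambda_l-\lambda_i}\Big)_{l,i},\qquad A_3=\Big(\frac{(\nu_{l'}/\nu_l)^{1/2}}{p_l-\lambda_{l'}}\Big)_{l,l'}
$$

satisfy $\|A_1\|\le1$, $\|A_2\|\le4$ and $\|A_3\|\le C$.

The first bound is (14) for $R=P_-/P_+$. The second has reciprocal weights and needs a different function. For $0<h<\frac12$, let

$$
R_h(z)=\frac{P_+(z)}{P_-(z)}\prod_{r=1}^n\Big(1-\frac{h^2}{(z-\lambda_r)^2}\Big)^{\tau_r}.
$$

At $\lambda_i-h,\lambda_i,\lambda_i+h$ it has a zero, a pole and a zero. At $\lambda_l-h,\lambda_l,\lambda_l+h$ it has a pole, a zero and a pole. By separation, its zeros and poles interlace. Direct calculation gives

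$$
|\operatorname{Res}_{\lambda_i}R_h|=h^2\mu_i\Pi_i,\qquad|R_h'(\lambda_l)|^{-1}=h^2\nu_l\Pi_l,
$$

where

$$
\Pi_r=\prod_{r'\ne r}\Big(1-\frac{h^2}{(\lambda_r-\lambda_{r'})^2}\Big)^{\tau_r\tau_{r'}}.
$$

On each side of $\lambda_r$, the logarithms of the factors alternate in sign, decrease in modulus, and begin with a positive term. Hence $\Pi_r\ge1$, and (14) gives $\|A_2\|\le h^{-2}$. Letting $h\to\frac12$ proves the second bound.

For the third, take $h=\frac14$. Then

$$
|\operatorname{Res}_{p_l}R_h|=\frac1{2\nu_l}\prod_{r\ne l}\Big(1+\frac h{\lambda_l-\lambda_r}\Big)^{\tau_r}\prod_{r\ne l}\Big(1-\frac{h^2}{(p_l-\lambda_r)^2}\Big)^{\tau_r}.
$$

In each product and on each side of $\lambda_l$, the logarithms again alternate, with bounded and decreasing moduli. So this residue is at least $1/(C\nu_l)$. Applying (14) to the poles $p_l$ and the zeros $\lambda_{l'}$ gives $\|A_3\|\le C$.

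### B. The Bound on $Q$

Choose $\gamma$ with $\deg\gamma<|I_+|$ interpolating $q/P_-^2$ at the zeros of $P_+$. Choose $\alpha$ with $\deg\alpha<|I_-|$ interpolating $q/P_+^2$ at the zeros of $P_-$. Then

$$
q=\alpha P_+^2+\beta P_+P_-+\gamma P_-^2 \tag{15}
$$

for a real polynomial $\beta$ with $\deg\beta<|I_+|$. Put $y_r=w_r^{3/2}|q(\lambda_r)|$, so that $D=\sum_ry_r^2$, and put $B=\sum_iw_i\beta(\lambda_i)^2$. With suitable signs, partial fractions give

$$
\frac\beta{P_+}=\sum_i\frac{\pm\sqrt{w_i/\mu_i}\,\beta(\lambda_i)}{z-\lambda_i},\qquad\frac\gamma{P_+}=\sum_i\frac{\pm\sqrt{\mu_i}\,y_i}{z-\lambda_i},\qquad\frac\alpha{P_-}=\sum_l\frac{\pm\sqrt{\nu_l}\,y_l}{z-\lambda_l}. \tag{16}
$$

Since $q^2/P^3=O(z^{-2})$, its residues sum to zero, so $Q$ is twice the sum of the residues over $I_+$. By (15),

$$
\frac{q^2}{P^3}=\frac{\beta^2+2\alpha\gamma}P+\Big(\frac{\gamma^2P_-}{P_+^3}+\frac{2\beta\gamma}{P_+^2}\Big)+\Big(\frac{\alpha^2P_+}{P_-^3}+\frac{2\alpha\beta}{P_-^2}\Big).
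$$

The first bracket is $O(z^{-2})$ and has all its poles at zeros of $P_+$. The second has no poles there. Neither contributes, and therefore

$$
Q=2B+4\sum_i\frac{\gamma(\lambda_i)}{P_+'(\lambda_i)}\,\frac{\alpha(\lambda_i)}{P_-(\lambda_i)}.
$$

By (16), the last sum has modulus at most $\|A_2\|\big(\sum_iy_i^2\big)^{1/2}\big(\sum_ly_l^2\big)^{1/2}\le2D$. Thus

$$
Q\ge2B-8D, \tag{17}
$$

which contains the first assertion of Lemma 2.

### C. The Bound off the Real Axis

The denominators in $A_1,A_2,A_3$ have the form $t_l-\lambda_r$, with $t_l=\lambda_l$ or $t_l=p_l$. Replacing $t_l$ by $z_l$ multiplies each entry by $1+(t_l-z_l)/(z_l-\lambda_r)$. The sum of $|z_l-\lambda_r|^{-2}$ over either index is at most $C$. By the Cauchy–Schwarz inequality, the added matrix has absolute row and column sums at most $C$. The three modified matrices therefore have norm at most $C$.

Separation also shows that

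$$
\nu_l\Big|\frac{P_+(z_l)}{P_-(z_l)}\Big|=\prod_{r\ne l}\big(1+(\lambda_l-\lambda_r)^{-2}\big)^{\tau_r/2}
$$

lies between $1/C$ and $C$. Hence, by (15), at $z=z_l$,

$$
\frac{|q|^2}{|P|^3}\le C\Big(\frac1{\nu_l}\Big|\frac\beta{P_+}\Big|^2+\nu_l\Big|\frac\gamma{P_+}\Big|^2+\frac1{\nu_l}\Big|\frac\alpha{P_-}\Big|^2\Big).
$$

Sum over $l\in I_-$, and apply the modified $A_1,A_2,A_3$ to the three expansions in (16). The total is at most $C(B+D)$, which is at most $C(Q+9D)$ by (17). This proves (10) with $I=I_-$. ∎
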